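# A Short Proof of the Asymptotic Results for the Bootstrap Quadratic Score of a Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Competing clustering methods can be ranked by a score built from the quadratic discriminant function and averaged over bootstrap refits. Coraggio and Coretto proved that this estimator is consistent when the data have four moments, and studied its limit law and confidence interval under eight moments. We give a shorter proof based on one deterministic Lipschitz inequality, shared by the hard and smooth scores. Consistency then follows from the ordinary law of large numbers at a single parameter value, and the expansion behind the limit law follows by dominated convergence. Two moments suffice throughout, and this is optimal. We also correct a sign in the published limit law, and show by examples that the published coverage statement requires further conditions.

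**Keywords:** cluster validation; quadratic score; bootstrap; Lipschitz continuity; asymptotic analysis

**MSC:** 62H30; 62F40

## 1. Introduction

A cluster analysis usually produces several candidate partitions, and there are no labels with which to decide among them. Coraggio and Coretto [1] proposed to compare the candidates through hard and smooth *quadratic scores*, which suit groups separated by linear or quadratic boundaries. To limit over-fitting, each method is refitted on bootstrap resamples [2] and every fit is scored on the original data.

The same authors developed the asymptotic theory in [3]. Their main result is that the bootstrap average converges to the population score of the limiting clustering. It comes with a limit law for the centered replicates and a confidence interval. To our knowledge, theirs is the only existing proof. It rewrites the scores with Gaussian densities, bounds the squared scores and gradients by polynomials of degree four and eight, applies a uniform law of large numbers twice, and handles the bootstrap along nested subsequences. In related work, Baudry [4] obtains uniform laws by bracketing for the conditional classification likelihood, which is the smooth score up to normalization.

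In this article, we use the fact that both scores are globally Lipschitz functions of the vector of discriminants. The error of the bootstrap average is therefore bounded by the error of one sample mean, plus a multiple of the average distance of the fits from their limit. This proves consistency. The same bound dominates the difference quotients of the score, which leads to the limit law.

The individual tools are known. The Lipschitz property of the softmax-weighted average appears in Whitehouse et al. ([5], Lemma A.1). The passage between conditional and joint probabilities is treated by Cheng and Huang ([6], Lemma 3). Bücher and Kojadinovic [7] establish the asymptotic independence of replicates and the convergence of their empirical distribution, and we follow their arguments for these two steps. Combining a Lipschitz bound with almost sure differentiability is a standard device in M-estimation ([8], Theorem 5.23), and the role of uniform integrability for bootstrap moments is discussed in [9]. We prove what we need of these facts, and we use no result of [3].

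Section 2 defines the scores and the estimator. Section 3 states the results, first for a generic score and then for the quadratic ones; the main statements are Propositions 4 and 5. Section 4 compares them with [3] and justifies each correction, and Section 5 concludes. Proofs are collected in Appendix A.

## 2. Scoring Partitions with Quadratic Discriminants

Let $X,X_1,X_2,\dots$ be independent vectors in $\mathbb R^p$ with distribution $F$. A clustering with $K$ groups is a vector $\theta\in\mathbb R^d$ listing the size, center and scatter $\theta_k=(\pi_k,\mu_k,\Sigma_k)$ of each group. Coordinates that are fixed or redundant may be omitted. Let $\mathcal O$ be the open convex set where every $\pi_k$ is positive and every $\Sigma_k$ is positive definite. For $\theta\in\mathcal O$, put

$$\mathrm{qs}(x,\theta_k)=\log\pi_k-\tfrac12\log\det\Sigma_k-\tfrac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k).\tag{1}$$

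Both point-wise scores have the form $s(x,\theta)=\psi\big(\mathrm{qs}(x,\theta_1),\dots,\mathrm{qs}(x,\theta_K)\big)$, with

$$\text{hard: }\ \psi(u)=\max_k u_k;\qquad\quad \text{smooth: }\ \psi(u)=\sum_k\tau_ku_k,\quad \tau_k=\frac{e^{u_k}}{\sum_je^{u_j}}.\tag{2}$$

In the hard score, a point on the boundary between groups is counted once. The sample and population scores are

$$S_n(\theta)=\frac1n\sum_{i=1}^ns(X_i,\theta),\qquad S(\theta)=\mathbb E\,s(X,\theta).$$

### Bootstrap Estimation of the Score

Fix a clustering method, and let $\hat\theta_n$ be its output on $X_1,\dots,X_n$. The target is the expected score $\mathbb E\,S(\hat\theta_n)$ or, in large samples, the score at the limit $\theta_0$ of $\hat\theta_n$. Algorithm 1 is the estimator of [1,3], written for a general rate $a_n\to\infty$. The usual choice is $a_n=\sqrt n$.

> **Algorithm 1** Bootstrap scoring
>
> (Step 1) For $b=1,\dots,B$, independently, resample the data with replacement, fit $\hat\theta_n^{(b)}$ on the resample, and set $S_n^{(b)}=S_n(\hat\theta_n^{(b)})$.
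>
> (Step 2) Set $\widetilde W_n=B^{-1}\sum_bS_n^{(b)}$.
>
> (Step 3) Set $R_n^{(b)}=a_n(S_n^{(b)}-\widetilde W_n)$. Let $\widetilde L_n$ and $\widetilde U_n$ be the lower empirical quantiles of these $B$ values at levels $\alpha/2$ and $1-\alpha/2$.

The confidence interval studied in [3] is

$$I_n=\big[\widetilde W_n-\widetilde U_n/a_n,\ \widetilde W_n-\widetilde L_n/a_n\big].$$

## 3. Theoretical Analysis

Let $P$ be the law of the data, $P^*$ the conditional law of the resampling, and $\mathbb P$ their joint law, so that $\mathbb P(A)=\mathbb E\,P^*(A)$. Since $0\le P^*(A_n)\le1$, we have $P^*(A_n)\to0$ in $P$-probability if and only if $\mathbb P(A_n)\to0$. Hence the convergence "in probability–$P^*$, probability–$P$" of [3] is ordinary convergence in $\mathbb P$-probability, which we denote by $\xrightarrow{\mathbb P}$.

We write $\mathcal L$ and $\mathcal L^*$ for laws and conditional laws. Weak convergence is metrized by $\beta(\nu,\nu')=\sup_f|\int f\,d\nu-\int f\,d\nu'|$, where $f$ ranges over 1-Lipschitz functions bounded by 1.

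Unless stated otherwise, $n\to\infty$ first and $B\to\infty$ afterwards, as in Equation (22) of [3] and in the proof of its Proposition 2. Thus $Z_{n,B}\xrightarrow{\mathbb P}Z$ means that $\lim_B\limsup_n\mathbb P(|Z_{n,B}-Z|>\epsilon)=0$ for every $\epsilon>0$.

### 3.1. The Resampling Algorithm for a Generic Score

In this subsection, $S_n$ and $S$ are arbitrary random functions on a set $\Theta\subseteq\mathbb R^d$, and $\theta_0$ may be random. None of them depends on the resampling.

**Proposition 1** (Convergence of a replicate). *Assume that:*

*(A1) $\theta_0$, $\hat\theta_n$ and $\hat\theta_n^{(1)}$ belong to $\Theta$ almost surely;*

*(A2) $\hat\theta_n-\theta_0\xrightarrow{\mathbb P}0$ and $\hat\theta_n^{(1)}-\hat\theta_n\xrightarrow{\mathbb P}0$;*

*(A3) $S$ is almost surely continuous and $\sup_\Theta|S_n-S|\xrightarrow{\mathbb P}0$.*

*Then $S_n^{(b)}\xrightarrow{\mathbb P}S(\theta_0)$ for each $b$.*

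For the limit law, define

$$T_n=a_n(\hat\theta_n-\theta_0),\qquad Y_n=a_n\big(S_n(\hat\theta_n)-S_n(\theta_0)\big),$$

$$T_n^{(b)}=a_n(\hat\theta_n^{(b)}-\hat\theta_n),\qquad Y_n^{(b)}=a_n\big(S_n^{(b)}-S_n(\hat\theta_n)\big).$$

A bar denotes the average over $b\le B$. In particular, $R_n^{(b)}=Y_n^{(b)}-\bar Y_n$.

**Proposition 2** (Limit law). *Assume (A1) and the following:*

*(A4) for an integrable random vector $T$, $T_n\to T$ in distribution and $\beta\big(\mathcal L^*(T_n^{(1)}),\mathcal L(T)\big)\xrightarrow{\mathbb P}0$;*

*(L) there is a vector $g$, not depending on the resampling, such that every random sequence $\vartheta_n\xrightarrow{\mathbb P}\theta_0$ in $\Theta$ satisfies*

$$S_n(\vartheta_n)-S_n(\theta_0)=g^\top(\vartheta_n-\theta_0)+o_{\mathbb P}(1)\,\|\vartheta_n-\theta_0\|.$$

*Put $m=g^\top\mathbb ET$. Then $\bar Y_n\xrightarrow{\mathbb P}m$ and, with $g$ held fixed in the limiting law,*

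$$\beta\big(\mathcal L^*(R_n^{(b)}),\ \mathcal L(g^\top T-m)\big)\xrightarrow{\mathbb P}0.\tag{3}$$

*Moreover, (L) holds with $g=\nabla S(\theta_0)$ under the following condition:*

*(A5) $S_n$ is continuously differentiable, $\sup_\Theta\|\nabla S_n-\nabla S\|\xrightarrow{\mathbb P}0$, and $\Theta$ is convex or has $\theta_0$ in its interior.*

**Remark 1.** In [3], (A4) is expressed through uniform convergence of distribution functions, with a continuous limit. That form implies ours, because convergence of distribution functions implies weak convergence. Integrability of $T$ is implicit there, since $\mathbb ET$ appears in the conclusion. The condition on $\Theta$ in (A5) is implicit in the Taylor expansion used there (see Example 4). Proposition 1, and Proposition 4 below, allow any resample size for which (A2) holds.

### 3.2. Regularity of the Quadratic Scores

From now on, $s$ is either score in (2). The next statement contains everything we need to know about it.

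**Proposition 3** (Lipschitz bound and expansion).

*(i) For each compact $C\subset\mathcal O$ there is a constant $c$ such that, for all $x\in\mathbb R^p$ and $\theta,\theta'\in C$,*

$$|s(x,\theta)|\le c(1+\|x\|^2),\qquad |s(x,\theta)-s(x,\theta')|\le c(1+\|x\|^2)\|\theta-\theta'\|.\tag{4}$$

*(ii) Fix $\theta_0\in\Theta$ and assume that:*

*(Q1) $\mathbb E\|X\|^2<\infty$;*

*(Q2) $\Theta\subseteq\mathcal O$;*

*(Q3) $s(x,\cdot)$ is differentiable at $\theta_0$ for $F$-almost every $x$.*

*Then $S$ is differentiable at $\theta_0$, and (L) holds with $g=\nabla S(\theta_0)$.*

**Remark 2.** Assumptions (B1)–(B4) of [3] imply (Q1) and (Q2). Condition (Q1) cannot be weakened: for fixed $\theta$ we have $s(x,\theta)\le c_1-c_2\|x\|^2$ with $c_2>0$, so $S\equiv-\infty$ when (Q1) fails.

Condition (Q3) always holds for the smooth score. For the hard score, it holds if $F$ has a density and the $K$ triplets in $\theta_0$ are distinct, because ties then occur only on zero sets of nonzero polynomials.

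### 3.3. Consistency and Confidence Intervals for the Hard and Smooth Scores

The limit in Equation (22) of [3] is written as an expectation over a possibly random limiting clustering. The first assertion below shows that this expectation equals $S(\theta_0)$.

**Proposition 4** (Consistency). *Assume (A1), (A2), (Q1) and (Q2). Then $\theta_0$ is almost surely constant and, for both scores and every fixed $B\ge1$,*

$$\widetilde W_n\xrightarrow{\mathbb P}S(\theta_0)\qquad\text{as }n\to\infty.\tag{5}$$

*In particular, (5) holds in the iterated limit. If $\Theta$ is compact, then (5) also holds for every sequence $B=B_n$; moreover, $\mathbb E\,S(\hat\theta_n)\to S(\theta_0)$, and $\sup_\Theta|S_n-S|\to0$ almost surely.*

We turn to the interval. Let $\hat G$ be the empirical distribution function of $Y_n^{(1)},\dots,Y_n^{(B)}$, and let $\hat G^{-1}(u)=\inf\{t:\hat G(t)\ge u\}$. Then

$$\widetilde L_n=\hat G^{-1}(\alpha/2)-\bar Y_n,\qquad \widetilde U_n=\hat G^{-1}(1-\alpha/2)-\bar Y_n.\tag{6}$$

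Since $a_n(\widetilde W_n-S_n(\theta_0))=Y_n+\bar Y_n$, it follows that

$$S_n(\theta_0)\in I_n\iff \hat G^{-1}(\alpha/2)\le Y_n+2\bar Y_n\le\hat G^{-1}(1-\alpha/2).\tag{7}$$

**Proposition 5** (Limit law, quantiles and coverage). *Assume (A1), (A4) and (Q1)–(Q3). Let $Y=\nabla S(\theta_0)^\top T$ have mean $m$ and distribution function $G$, and let $\mathcal Q_u=\{t:G(t-)\le u\le G(t)\}$ be its set of $u$-quantiles. Then:*

*(i) $\beta\big(\mathcal L^*(R_n^{(b)}),\mathcal L(Y-m)\big)\xrightarrow{\mathbb P}0$;*

*(ii) $\operatorname{dist}(\widetilde L_n+m,\mathcal Q_{\alpha/2})\xrightarrow{\mathbb P}0$ and $\operatorname{dist}(\widetilde U_n+m,\mathcal Q_{1-\alpha/2})\xrightarrow{\mathbb P}0$;*

*(iii) if $G$ is continuous and $m=0$, then $\mathbb P\{S_n(\theta_0)\in I_n\}\to1-\alpha$.*

*If, in addition, $\Theta$ is compact and $(T_n^{(1)})_n$ is uniformly integrable under $\mathbb P$, then (i)–(iii) also hold as $n,B\to\infty$ jointly.*

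As in [3], the quantity covered is $S_n(\theta_0)$, the sample score of the limiting clustering.

## 4. Discussion

Propositions 1 and 2 correspond to the propositions with the same numbers in [3]. Proposition 4 contains its Equations (21) and (22), the former on the compact parameter set used there. Proposition 5 covers the rest of its Section 3.3. The moment requirements fall from four and eight to two, and the limit law now includes the hard score.

The saving comes from (4), which replaces Propositions 3–9 of [3] and both applications of the uniform law of large numbers. Consistency is read off from a single inequality, (9) below, which bounds the bootstrap average directly. The limit law uses a derivative at one point only, and the gradient in $\theta$ is never computed. Neither argument passes through (A3) or (A5), so they also bypass the usual route of proving uniform convergence by bracketing.

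The consistency theorem of [3] needs no correction. Some of its distributional statements do, and the following examples account for the differences. Take $p=K=1$ and $F$ uniform on $[-\sqrt3,\sqrt3]$. Fix the variance parameter at 1, and let $\theta=\mu\in\Theta=[-5,5]$ and $a_n=\sqrt n$. Then

$$S_n(\mu)=S_n(\bar X)-\tfrac12(\mu-\bar X)^2,\qquad g=-\theta_0.$$

If $\Delta_b$ is the mean of the $b$-th resample minus $\bar X$, the conditional law of $\sqrt n\,\Delta_b$ converges to $N(0,1)$ almost surely ([10], Theorem 2.1). This verifies (A4), in the form used in [3], in each example. Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}(1-\alpha/2)$, and $\bar x$ the mean of the input to the method.

**Example 1** (The sign, and the condition $m=0$). Let the method return $\bar x-1+(1+J)/\sqrt n$, where $J$ indicates that its input has a repeated value. Then $J=0$ almost surely on the data, and $P^*(J=1)=1-n!/n^n\to1$ on a resample. Hence $\theta_0=-1$, $g=1$ and $T\sim N(1,1)$.

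By (3), $R_n^{(b)}$ has limit $N(0,1)$. Equation (14) of [3] has $+m$ in place of $-m$ and would give $N(2,1)$. By (7), the coverage tends to $\Phi(z-2)-\Phi(-z-2)$, about $0.48$ when $\alpha=0.05$.

**Example 2** (Continuity of $G$). Let the method return $\bar x$, so that $g=0$ and $m=0$. Every $S_n^{(b)}$ is at most $S_n(\bar X)$, so the left endpoint of $I_n$ is at least $2\widetilde W_n-S_n(\bar X)$. Coverage therefore implies $T_n^2\le2B^{-1}\sum_b(T_n^{(b)})^2$. The right side tends to 2, by the argument in Step 2 of the proof of Proposition 2. For every $\alpha$, the limiting coverage is thus at most $P(\chi_1^2\le2)<0.85$.

**Example 3** (The order of the limits). Let the method return $\bar x-1+J$, where $J$ now indicates that the first input value reappears among the next $\lfloor n^{3/4}\rfloor$. On a resample, $P^*(J=1)\sim n^{-1/4}$, so $T\sim N(0,1)$. Also,

$$Y_n^{(b)}=\sqrt n\,\big(J_b/2+(1-J_b)\Delta_b-\Delta_b^2/2\big),\qquad \mathbb E^*\Delta_b^2\le3/n.$$

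With $B=n$, Chebyshev's inequality for the average of the $J_b$ gives $n^{-1/4}\bar Y_n\xrightarrow{\mathbb P}1/2$. Hence $R_n^{(1)}\to-\infty$ in probability, and joint limits do need an extra hypothesis.

**Example 4** (The shape of $\Theta$ for a generic score). Take instead $\Theta=\{0\}\cup\{\pm1/j:j\ge1\}$, and let the method round $\bar x$ to $\Theta$. The rounding error is $O(\bar x^2)$, so $T\sim N(0,1)$. Let $S=0$. Choose a smooth $S_n$, constant near each point of $\Theta$, whose values on $\Theta$ are $\theta\,\mathbb I\{n^{-1}\le|\theta|\le n^{-1/4}\}$.

Then (A3) holds and all gradients vanish on $\Theta$. Yet $S_n^{(b)}=\hat\theta_n^{(b)}$ with probability tending to one, so $R_n^{(b)}$ has limit $N(0,1)$ rather than 0. The quadratic scores need no such condition on $\Theta$.

Two further differences remain. First, [3] writes the coverage under $P^*$, but it must be read under $\mathbb P$. For the method $\bar x-1$, event (7) asymptotically coincides with $\{|\sqrt n\bar X|\le z\}$, whose $P^*$-probability is 0 or 1.

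Second, the quantiles converge to single points, as asserted in [3], exactly when the sets $\mathcal Q_u$ are singletons. Indeed, if $t$ is interior to $\mathcal Q_u$, then for fixed $B$ the variable $B\hat G(t)$ converges in law to a $\mathrm{Binomial}(B,u)$ variable. So $\hat G^{-1}(u)$ falls on each side of every such $t$ with limiting probability $1/2$.

## 5. Conclusions

The hard and smooth quadratic scores satisfy the same Lipschitz inequality, with a constant that is quadratic in the observation. This gives a short proof of the consistency theorem of Coraggio and Coretto under the weakest possible moment condition. It also gives their limit law and confidence interval, in corrected form.

As in [3], assumptions (A2) and (A4) concern the clustering method itself and must be checked for each algorithm. Example 2 shows that the interval also calls for care when the method converges to a stationary point of the population score.

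## Appendix A. Proofs

**Proof of Proposition 1.** Let $w(\delta)=\sup\{|S(\theta)-S(\theta_0)|:\theta\in\Theta,\ \|\theta-\theta_0\|<\delta\}$, which tends to 0 almost surely as $\delta\downarrow0$. Then

$$\mathbb P\big(|S_n^{(b)}-S(\theta_0)|>2\epsilon\big)\le\mathbb P\big(\sup_\Theta|S_n-S|>\epsilon\big)+\mathbb P\big(\|\hat\theta_n^{(b)}-\theta_0\|\ge\delta\big)+\mathbb P\big(w(\delta)>\epsilon\big).$$

Let $n\to\infty$ and then $\delta\downarrow0$. □

**Proof of Proposition 2.** *Step 1: expansion.* By (A4), $T_n$ and $T_n^{(b)}$ are bounded in $\mathbb P$-probability. Applying (L) at $\hat\theta_n$ and at $\hat\theta_n^{(b)}$, and subtracting, gives

$$Y_n=g^\top T_n+o_{\mathbb P}(1),\qquad Y_n^{(b)}=g^\top T_n^{(b)}+o_{\mathbb P}(1).\tag{8}$$

*Step 2: the average.* Fix $B$. By conditional independence, (A4) and bounded convergence,

$$\mathbb E\exp\Big(i\sum_bt_b^\top T_n^{(b)}\Big)=\mathbb E\prod_b\mathbb E^*e^{it_b^\top T_n^{(1)}}\longrightarrow\prod_b\mathbb Ee^{it_b^\top T}.$$

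So $(T_n^{(1)},\dots,T_n^{(B)})$ converges in law to $B$ independent copies of $T$. The average of these copies tends to $\mathbb ET$ as $B\to\infty$. Hence $\bar T_n\xrightarrow{\mathbb P}\mathbb ET$, and (8) gives $\bar Y_n\xrightarrow{\mathbb P}m$.

*Step 3: the conditional law.* By (8) and Step 2, $e_n=R_n^{(b)}-(g^\top T_n^{(b)}-m)\xrightarrow{\mathbb P}0$. By the definition of $\beta$, the left side of (3) is at most

$$\mathbb E^*\min(2,|e_n|)+(1+\|g\|)\,\beta\big(\mathcal L^*(T_n^{(b)}),\mathcal L(T)\big).$$

The first term tends to 0 in mean, and the second in probability. This proves (3).

*Step 4: (A5) implies (L).* The function $\nabla S$ is almost surely continuous, being a uniform limit in probability of continuous functions. With probability tending to one, the segment $[\theta_0,\vartheta_n]$ lies in $\Theta$. The mean value theorem then bounds the remainder in (L) by

$$\|\vartheta_n-\theta_0\|\Big(\sup_\Theta\|\nabla S_n-\nabla S\|+\sup_{\theta\in[\theta_0,\vartheta_n]}\|\nabla S(\theta)-\nabla S(\theta_0)\|\Big).$$

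Both suprema tend to 0 in probability. □

**Proof of Proposition 3.** (i) The maximum is a Lipschitz function on $\mathbb R^K$. For the smooth $\psi$, the identity $\partial_k\tau_j=\tau_j(\mathbb I\{j=k\}-\tau_k)$ gives

$$\partial_k\psi(u)=\tau_k+\sum_{j\ne k}\tau_j\tau_k(u_k-u_j).$$

Since $\tau_j\tau_k\le\min(\tau_j,\tau_k)\le e^{-|u_k-u_j|}$ and $te^{-t}\le1$, we have $|\partial_k\psi|\le K$. In both cases, then, $\psi$ is Lipschitz and $\psi(0)=0$.

The discriminant (1) is a polynomial of degree two in $x$, with coefficients that are smooth on $\mathcal O$. These coefficients are bounded and Lipschitz on the convex hull of $C$, which is a compact subset of $\mathcal O$. Composing with $\psi$ gives (4).

(ii) Apply (4) on a closed ball $C\subset\mathcal O$ centered at $\theta_0$. The gradient $\dot s(x)$ of $s(x,\cdot)$ at $\theta_0$ has norm at most $c(1+\|x\|^2)$, so $g=\mathbb E\,\dot s(X)$ exists. For $\delta$ smaller than the radius of $C$, put

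$$\rho_\delta(x)=\sup_{0<\|h\|\le\delta}\frac{|s(x,\theta_0+h)-s(x,\theta_0)-\dot s(x)^\top h|}{\|h\|}\le2c(1+\|x\|^2).$$

By (Q3) and dominated convergence, $\mathbb E\rho_\delta(X)\to0$ as $\delta\downarrow0$. In particular, $\nabla S(\theta_0)=g$.

When $\|\vartheta_n-\theta_0\|\le\delta$, the remainder in (L) is at most $\|\vartheta_n-\theta_0\|$ times

$$\frac1n\sum_i\rho_\delta(X_i)+\Big\|\frac1n\sum_i\dot s(X_i)-g\Big\|.$$

By the law of large numbers, this factor tends to $\mathbb E\rho_\delta(X)$, which is arbitrarily small. □

**Proof of Proposition 4.** For bounded continuous $f$, the variable $\mathbb E^*f(\hat\theta_n^{(1)})$ is a symmetric function of $X_1,\dots,X_n$, and by (A2) it converges in probability to $f(\theta_0)$. Thus $f(\theta_0)$ is almost surely equal to a function of $(X_i)$ that is invariant under finite permutations. By the Hewitt–Savage law [11], any such function of an i.i.d. sequence is almost surely constant. Hence so is $\theta_0$.

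Put $M_n=n^{-1}\sum_i(1+\|X_i\|^2)$. By the law of large numbers, $M_n\to\mathbb EM_1$ and $S_n(\theta_0)\to S(\theta_0)$ almost surely. Whenever $\theta_0$ and all $B$ fits lie in a compact $C\subset\mathcal O$, (4) gives

$$|\widetilde W_n-S(\theta_0)|\le|S_n(\theta_0)-S(\theta_0)|+cM_n\,\frac1B\sum_{b=1}^B\|\hat\theta_n^{(b)}-\theta_0\|.\tag{9}$$

For fixed $B$, let $C$ be a closed ball centered at $\theta_0$. By (A2), the fits lie in $C$ with probability tending to one, and the right side of (9) tends to 0 in probability. This proves (5).

If $\Theta$ is compact, take $C=\Theta$. The average in (9) has expectation $\mathbb E\|\hat\theta_n^{(1)}-\theta_0\|$, which does not depend on $B$ and tends to 0 by bounded convergence. So (5) holds for any $B_n$. Since $S$ is Lipschitz on $\Theta$, bounded convergence also gives $\mathbb E\,S(\hat\theta_n)\to S(\theta_0)$. Finally, for a finite $\delta$-net $N$ of $\Theta$,

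$$\sup_\Theta|S_n-S|\le\max_N|S_n-S|+c\delta(M_n+\mathbb EM_1)\longrightarrow2c\delta\,\mathbb EM_1$$

almost surely, and $\delta$ is arbitrary. □

**Proof of Proposition 5.** Assumption (A4) implies (A2), so $\theta_0$ is constant. Propositions 2 and 3(ii) then give (i), the expansions (8), and $\bar Y_n\xrightarrow{\mathbb P}m$. The bound in Step 3 above, applied without centering, also gives $\beta(\mathcal L^*(Y_n^{(1)}),\mathcal L(Y))\xrightarrow{\mathbb P}0$.

Let $f$ be bounded and Lipschitz, or the indicator of $(-\infty,t]$ for a continuity point $t$ of $G$. Then $\mathbb E^*f(Y_n^{(1)})\xrightarrow{\mathbb P}\mathbb Ef(Y)$. The average of the $f(Y_n^{(b)})$ has conditional variance at most $\|f\|_\infty^2/B$. Therefore, in both the iterated and the joint limit,

$$\frac1B\sum_bf(Y_n^{(b)})\xrightarrow{\mathbb P}\mathbb Ef(Y).\tag{10}$$

(ii) Take continuity points $t<\min\mathcal Q_u$ and $t'>\max\mathcal Q_u$, so that $G(t)<u<G(t')$. By (10), $t<\hat G^{-1}(u)\le t'$ with probability tending to one. These points can be chosen arbitrarily close to $\mathcal Q_u$, and (6) gives the claim.

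(iii) Choose $t_j$ with $G(t_j)=j/r$ for $0<j<r$. By monotonicity,

$$\sup_t|\hat G(t)-G(t)|\le\max_j|\hat G(t_j)-G(t_j)|+1/r,$$

so the supremum tends to 0 in probability by (10). Put $Z=Y_n+2\bar Y_n$. Event (7) is

$$\{\hat G(Z)\ge\alpha/2,\ \ \hat G(Z-)<1-\alpha/2\}.$$

Since $\bar Y_n\xrightarrow{\mathbb P}0$ and $G$ is uniformly continuous, both $\hat G(Z)$ and $\hat G(Z-)$ equal $G(Y_n)+o_{\mathbb P}(1)$. By (8), $G(Y_n)$ converges in law to $G(Y)$, which is uniform on $(0,1)$. The probability of the event thus tends to $1-\alpha$.

*Joint limits.* The order of the limits was used only to obtain $\bar Y_n\xrightarrow{\mathbb P}m$. Let $E_n=\{M_n\le2\,\mathbb EM_1\}$, so that $\mathbb P(E_n)\to1$. By (4) with $C=\Theta$, we have $|Y_n^{(1)}|\le cM_n\|T_n^{(1)}\|$. Hence the variables $Y_n^{(1)}\mathbb I_{E_n}$ are uniformly integrable. With $f_\lambda(y)=\max(-\lambda,\min(y,\lambda))$,

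$$\mathbb E\Big[\mathbb I_{E_n}\Big|\bar Y_n-\frac1B\sum_bf_\lambda(Y_n^{(b)})\Big|\Big]\le\mathbb E\Big[\mathbb I_{E_n}|Y_n^{(1)}|\,\mathbb I\{|Y_n^{(1)}|>\lambda\}\Big].$$

As $\lambda\to\infty$, the right side tends to 0 uniformly in $n$, and $\mathbb Ef_\lambda(Y)\to m$. Applying (10) to $f_\lambda$ gives $\bar Y_n\xrightarrow{\mathbb P}m$ in the joint limit. □
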